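# Integrated information in large neuroglial ensembles: a sharp logarithmic bound under permutation symmetry and linear growth in a weakly coupled random model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "whole minus sum" Integrated Information measures how much better a system predicts itself than its parts do. Kanakov et al. observed in six-neuron networks with astrocytes that random topology favors this quantity more than all-to-all coupling does, and left the case of large networks open. We show that if the two-time statistics of $N$ binary neurons are invariant under permutations of the neurons, then Integrated Information is at most $2\log_2(N+3)+0.51$ bits, whatever the dynamics. An explicit permutation-symmetric Markov chain attains this bound up to an additive constant. We then consider stochastic binary neurons with weak random excitatory connections, balancing uniform inhibition, and an autonomous system-wide astrocytic gain with finitely many levels. For almost all large topologies, the one-step Integrated Information of this model is proportional to $N$, and we find the coefficient to leading order in the coupling.

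## I. Introduction

Integrated Information (*II*) was proposed in [1] to express how far a system acts as a single whole. Its empirical "whole minus sum" version [2], which we use here, depends only on the joint distribution of two states of the system. Direct calculation is limited to small systems, so the dependence of *II* upon size has to be found analytically. For various other versions of the measure, large values have been obtained from random codes and specially constructed systems [3, 4], general upper bounds are available [5], and mean-field Ising models have been treated in the thermodynamic limit [6, 7].

Astrocytes regulate synaptic transmission, and their effect upon *II* was studied by Kanakov, Gordleeva, Ermolaeva, Jalan and Zaikin [8] in two networks of six neurons, one all-to-all and one random. The all-to-all network was described by a "spiking-bursting" process. The *II* of this process cannot exceed one bit [9], and it turns negative at large size when spontaneous spikes are independent and have fixed probabilities [8]. The random network proved more favorable for positive *II*, but received no analytical description. The authors concluded that large ensembles need richer activity patterns, and speculated that the size limitation may be lifted by dynamics like those of the random network. This raises two questions: how much can richer patterns achieve within the all-to-all architecture, and does random topology achieve more?

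Permutation symmetry is known to restrict one-time measures of complexity. Buzzi and Zambotti [10] proved that the neural complexity of exchangeable systems is $O(N^{2/3+\varepsilon})$, and information shared between parts of mean-field models was studied in [11]. In our setting the standard method of types [12] readily gives a bound of about $3\log_2N$ bits, which turns out not to be the true limit. On the side of topology, neural complexity has been expanded in weak coupling for Gaussian networks [13], and graph cuts have been used to search approximately for the minimum information bipartition [3, 14].

In this study we show that the largest *II* of a permutation-symmetric ensemble of $N$ binary neurons is $2\log_2N+O(1)$ bits. The upper bound extends to several populations of interchangeable neurons, and implies that *II* of order $N$ requires a number of populations of order $N$. For weakly coupled stochastic binary neurons under a common astrocytic gain, we express effective information through the weight of the cut synapses, with an error estimate uniform in $N$. It follows that a balanced random network of this kind has *II* of order $N$. Thus, in this simplified model, the size limitation is lifted, and the random network exceeds every permutation-symmetric ensemble of the same large size by a factor of order $N/\log N$.

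## II. Methods and Model

We measure information in nats; division by $\ln2$ gives bits. Let $\xi(t)$ be a stationary process on $N$ bits, and put $x=\xi(t)$, $y=\xi(t+\tau)$, $z=(x,y)$. A subscript denotes restriction to a set of neurons. Following [2, 8], the effective information of a bipartition $AB$ is

$$I_{\rm eff}(AB)=I(x;y)-I(x_A;y_A)-I(x_B;y_B).$$

*II* is the value of $I_{\rm eff}$ at the minimum information bipartition (MIB), which minimizes

$$\frac{I_{\rm eff}(AB)}{\min\{H(x_A),H(x_B)\}}.\tag{1}$$

Our statements hold for every choice of minimizer. Expanding all terms into entropies gives

$$I_{\rm eff}(AB)=I(z_A;z_B)-I(x_A;x_B)-I(y_A;y_B).\tag{2}$$

We describe the all-to-all architecture by its symmetry alone. An ensemble *consists of $K$ populations* if its neurons are divided into $K$ groups so that the distribution of $z$ is invariant under permutations of neurons within each group. For $K=1$ we call the ensemble *symmetric*. No assumption is made on the neuron model, hidden variables, binarization window or delay. The all-to-all Hodgkin–Huxley network of [8] is symmetric provided that its astrocytes are synchronized and its stationary state does not break the symmetry of the equations. Under the same conditions, a homogeneous all-to-all network of excitatory and inhibitory cells has $K=2$.

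For general topology we use stochastic binary neurons (a kinetic Ising model), written as spins $\xi_i=\pm1$, and take $\tau=1$. Astrocytes are represented by a system-wide synaptic gain $a(t)$. This is an arbitrary stationary process with finitely many values in $[0,1]$. As in [8], it receives no feedback from the neurons. Given the gain trajectory and the past, the neurons update independently with

$$\mathbb E[y_i\mid x,a]=\tanh(ah_i),\qquad h_i=\sum_jJ_{ij}x_j,\qquad a=a(t).\tag{3}$$

For fixed $N$ and $J$, all transition probabilities are bounded away from zero. Hence for each gain trajectory the chain forgets its initial state and has a unique law on the whole time axis. By uniqueness this law is invariant under $\xi\to-\xi$. Averaging over trajectories gives a stationary process. We denote

$$\alpha=\mathbb E a^2,\qquad W(S,S')=\sum_{i\in S,\,j\in S'}J_{ij}^2,\qquad r_i=\sum_jJ_{ij}^2,\qquad s_j=\sum_iJ_{ij}^2,$$

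$$\operatorname{cut}(AB)=W(A,B)+W(B,A),\qquad \operatorname{vol}(A)=\sum_{i\in A}(r_i+s_i).$$

The random network is defined by

$$J_{ij}=\frac{\gamma\,(M_{ij}-p)}{\sqrt N}\quad(i\ne j),\qquad J_{ii}=0,\tag{4}$$

where the $M_{ij}$ are independent and equal 1 with probability $p$ and 0 otherwise. Each excitatory connection is thus present with probability $p$ (the density in [8] is $1/3$), and uniform inhibition cancels the mean excitation. The topology is drawn once, and *II* is calculated for that fixed topology.

Below, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, are absolute unless stated otherwise.

We use two standard facts. First, if an integer-valued $U$ can be predicted from $V$ with mean square error at most $v$, then

$$H(U\mid V)\le\tfrac12\ln\!\big[2\pi e\,(v+\tfrac1{12})\big].\tag{5}$$

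This follows by adding uniform noise to $U$ and applying the Gaussian maximum entropy bound [12]. Second, let $x^j$ be $x$ with spin $j$ reversed, and put $\Gamma f(x)=\sum_j[f(x^j)-f(x)]^2$. For independent spins with arbitrary means, the Efron–Stein inequality [15] gives

$$\operatorname{Var}f\le\tfrac14\,\mathbb E\,\Gamma f.\tag{6}$$

## III. Results

We first state the results for both architectures and then derive them.

**Theorem 1.** *If an ensemble consists of $K$ populations of sizes $n_1,\dots,n_K$, then every bipartition satisfies*

$$I_{\rm eff}(AB)\le\sum_{j=1}^K\ln\Big[\frac{\pi e}{6}\,(n_j+3)^2\Big].\tag{7}$$

*In particular, the II of a symmetric ensemble is at most $2\log_2(N+3)+0.51$ bits.*

**Theorem 2.** *For all sufficiently large $N$ there is a symmetric ensemble, given by a stationary irreducible aperiodic Markov chain on a subset of $\{0,1\}^N$, with $\mathit{II}\ge2\ln N-C$.*

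By concavity, the right side of (7) is at most $K[2\ln(N/K+3)+0.36]$. Therefore $\mathit{II}\ge\varepsilon N$ requires $K\ge c(\varepsilon)N$. The next two statements show that weak random wiring suffices to reach this order.

**Theorem 3.** *In the model (3) with $\|J\|\le g\le1/6$, every bipartition satisfies*

$$-H(a\mid z_B)-Cg^2\operatorname{vol}(A)\;\le\;I_{\rm eff}(AB)-\frac\alpha2\operatorname{cut}(AB)\;\le\;H(a)+Cg^2\operatorname{vol}(A).\tag{8}$$

**Theorem 4.** *Consider the random network (3), (4) with fixed $p\in(0,1)$ and a fixed gain process with $\alpha>0$. There are $\gamma_0,C>0$, depending only on $p$ and the distribution of $a$, such that the following holds. Fix $\gamma\in(0,\gamma_0]$ and put $\kappa=\alpha p(1-p)\gamma^2$. With probability tending to one as $N\to\infty$, every bipartition whose smaller part has $k$ neurons satisfies $I_{\rm eff}\ge\kappa k/3$, the MIB has $k\ge(\frac12-C\gamma^2)N$, and*

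$$\Big|\mathit{II}-\frac{\kappa N}{4}\Big|\le C\gamma^4N.\tag{9}$$

### Proof of Theorem 1

For a subsystem $A$, let $X_A$, $Y_A$, $O_A$ be the vectors that list, population by population, the sums of $x_i$, $y_i$ and $x_iy_i$ over the neurons of $A$. The triple $T_A=(X_A,Y_A,O_A)$ specifies how many of these neurons are in each of the four two-time states. By symmetry, given $T_A$ and $T_B$, the states $z_A$ and $z_B$ are independent and uniform on the configurations with these counts. Hence

$$I(z_A;z_B)=I(T_A;T_B)\le\tfrac12\big[H(T_A)+H(T_B)\big].$$

In the same way $I(x_A;x_B)=I(X_A;X_B)$ and $I(y_A;y_B)=I(Y_A;Y_B)$. We substitute these into (2) and use $H(T_A)\le H(X_A)+H(Y_A)+H(O_A\mid X_A,Y_A)$, and likewise for $B$. The result is

$$\begin{aligned}2I_{\rm eff}\le{}&H(X_A\mid X_B)+H(X_B\mid X_A)+H(Y_A\mid Y_B)+H(Y_B\mid Y_A)\\&+H(O_A\mid X_A,Y_A)+H(O_B\mid X_B,Y_B).\end{aligned}\tag{10}$$

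Entropy is subadditive and does not decrease when conditions are dropped. So the right side is at most the sum of the same expressions written for each population separately.

Consider one population of size $n$, with $k$ neurons in $A$ and $l=n-k$ in $B$. If $k=0$ or $l=0$, its contribution to the bound on $I_{\rm eff}$ is at most $\frac32\ln(n+1)$, which is less than its term in (7).

Let $k,l\ge1$. Given $X_A+X_B$, the count $X_A$ is hypergeometric, with mean $k(X_A+X_B)/n$ and variance at most $kl/[4(n-1)]$. Thus

$$\mathbb E(lX_A-kX_B)^2\le kl\,v,\qquad v=\frac{n^2}{4(n-1)}\le\frac{n+2}{4}.$$

So $X_A$ is predicted from $X_B$ with mean square error at most $vk/l$, and $X_B$ from $X_A$ with error at most $vl/k$. Both numbers are at least $1/4$, so adding $1/12$ multiplies each by at most $4/3$. By (5),

$$H(X_A\mid X_B)+H(X_B\mid X_A)\le\ln\frac{8\pi e\,v}{3}\le\ln\frac{2\pi e\,(n+2)}3.$$

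The same bound holds for $Y$. Given $X_A$ and $Y_A$, the overlap $O_A$ has at most $\min\{X_A,Y_A,k-X_A,k-Y_A\}+1\le k/2+1$ possible values. The last two terms of (10) therefore total at most $\ln[(k/2+1)(l/2+1)]\le2\ln(n/4+1)$. Altogether the population contributes at most

$$\ln\frac{2\pi e\,(n+2)}3+\ln\frac{n+4}4\le\ln\Big[\frac{\pi e}6(n+3)^2\Big]$$

to $I_{\rm eff}$. Finally, $\log_2(\pi e/6)<0.51$. ∎

### Proof of Theorem 2

Put $L=\lfloor\sqrt N/4\rfloor$, and for $u=1,\dots,L$ define

$$b_u=\lfloor N/2\rfloor+u,\qquad d_u=\lfloor N/8\rfloor+uL.$$

The one-time distribution is obtained by choosing $u$ uniformly and then choosing uniformly a state with $b_u$ active neurons. In one step, $d_u$ uniformly chosen active neurons fall silent and $d_u$ uniformly chosen silent neurons become active. This rule treats all neurons alike and preserves both $u$ and the one-time distribution. We take $\tau=1$.

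To make the chain irreducible and aperiodic, we replace the step, with probability $N^{-2}$, by a fresh sample from the one-time distribution. This leaves one-time entropies unchanged. It changes each two-time entropy by at most $2N^{-1}\ln2$ plus the binary entropy of $N^{-2}$, and so changes every $I_{\rm eff}$ by $O(1/N)$. We may therefore ignore the resampling in proving the estimates (12) and (13) below. Let $k=|A|\le N/2$.

*One-time terms.* Stirling's formula gives $\binom N{b_u}\ge c\,2^N/\sqrt N$. Every state thus has probability at most $C2^{-N}$, and $H(x)\ge N\ln2-C$. By subadditivity, for any set $S$ of neurons,

$$|S|\ln2-C\le H(x_S)\le|S|\ln2,\qquad I(x_A;x_B)=I(y_A;y_B)\le C.\tag{11}$$

*The two-time term.* The value of $u$ fixes the total number of neurons in each of the four two-time states. So $T_A$ is a function of $(u,T_B)$, and

$$I(z_A;z_B)=H(T_A)-H(T_A\mid T_B)\ge H(T_A\mid u)+\ln L-H(u\mid T_A)-H(u\mid T_B).$$

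For large $N$, each of the four totals is at least $N/8$. Given $u$, the four counts in $A$ are distributed as independent binomial variables, with these totals as numbers of trials and success probability $k/N$, conditioned on having sum $k$. Each binomial has point probabilities at most $C/\sqrt k$, and the condition has probability at least $c/\sqrt k$. Every value of $T_A$ thus has conditional probability at most $Ck^{-3/2}$, whence $H(T_A\mid u)\ge\frac32\ln k-C$.

Given $u$, the number of neurons of $A$ that fall silent has mean $kd_u/N$ and variance at most $k/4$. It provides an estimate of $u$ with mean square error at most $N^2/(4kL^2)\le CN/k$. By (5), $H(u\mid T_A)\le\frac12\ln(N/k)+C$. The same argument for $B$ gives $H(u\mid T_B)\le C$. Combining these bounds with $\ln L\ge\frac12\ln N-C$, (2) and (11), we obtain

$$I_{\rm eff}(AB)\ge2\ln k-C.\tag{12}$$

*Small subsystems.* We also need

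$$I_{\rm eff}(AB)\ge c>0\quad\text{for all bipartitions and all large }N.\tag{13}$$

In view of (12), it suffices to treat a fixed $k$ as $N\to\infty$.

Choose one neuron in $A$ and one in $B$. The indicators that they fall silent have covariance

$$\mathbb E\frac{d_u(d_u-1)}{N(N-1)}-\Big(\mathbb E\frac{d_u}N\Big)^2\longrightarrow\frac1{3072},$$

because $d_u/N$ becomes uniform on $[\frac18,\frac3{16}]$. By Pinsker's inequality, $I(z_A;z_B)$ is at least twice the square of this covariance.

On the other hand, $X_B=b_u-X_A$ takes at most $L+k$ values, so

$$I(x_A;x_B)=H(X_B)-H(u\mid X_A)\le\ln\frac{L+k}L+I(u;x_A).$$

Both terms tend to zero, since the conditional distribution of $x_A$ tends to the uniform one, uniformly in $u$. Now (2) gives (13).

*Location of the MIB.* By Theorem 1 and (11), the ratio (1) at $k=\lfloor N/2\rfloor$ is at most $(4+o(1))\ln N/(N\ln2)$. The denominator of (1) never exceeds $k\ln2$. Hence for large $N$ the MIB satisfies

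$$I_{\rm eff}\le\frac{5k\ln N}{N}.\tag{14}$$

Together with (13), this gives $k\ge cN/\ln N$. Then (12) gives $I_{\rm eff}\ge\ln N$, and a second use of (14) gives $k\ge N/5$. Returning to (12), we conclude that $\mathit{II}\ge2\ln N-C$. ∎

### Proof of Theorem 3

The main step is a contraction estimate that does not depend on the number of neurons.

**Lemma.** *Let $G$ be a rectangular matrix with $\|G\|\le g\le1/6$, and let $b$ be any vector. Given spins $x$, let the spins $y_i$ be independent with means $\tanh\theta_i$, where $\theta=b+Gx$. For a function $\phi(y)$ put $P\phi(x)=\mathbb E[\phi\mid x]$. Then*

$$\Gamma(P\phi)(x)\le12g^2\operatorname{Var}(\phi\mid x).\tag{15}$$

*If the spins $x_j$ are independent, then for every $f$*

$$\operatorname{Var}\mathbb E[f(x)\mid y]\le3g^2\operatorname{Var}f.\tag{16}$$

*Proof.* Fix $x$. The products $e_S=\prod_{i\in S}(y_i-\tanh\theta_i)\cosh\theta_i$ form the usual orthonormal basis for the conditional law of $y$ [16]. Write $\phi=\sum_S\phi_Se_S$. Reversing $x_j$ shifts $\theta_i$ by $\delta_{ij}=-2G_{ij}x_j$, so

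$$P\phi(x^j)-P\phi(x)=\sum_{S\ne\emptyset}\phi_S\prod_{i\in S}D_{ij},\qquad D_{ij}=\frac{\sinh\delta_{ij}}{\cosh(\theta_i+\delta_{ij})}.$$

Since $|\delta_{ij}|\le1/3$ and $|(1/\cosh)'|\le1/2$, we have $|D_{ij}-\delta_{ij}/\cosh\theta_i|\le\delta_{ij}^2$. The matrix $(\delta_{ij}/\cosh\theta_i)$ has norm at most $2g$. The remainder has absolute row and column sums at most $4g^2$, and hence norm at most $4g^2$. Thus $\|D\|\le3g$.

The matrix $(\prod_{i\in S}D_{ij})_{S,j}$ with $|S|=n$ is a submatrix of $D^{\otimes n}$, so its norm is at most $(3g)^n$. The triangle and Cauchy–Schwarz inequalities give

$$\Gamma(P\phi)\le\sum_{n\ge1}(9g^2)^n\sum_{S\ne\emptyset}\phi_S^2,$$

which implies (15).

For independent $x_j$, (6) and (15) give $\operatorname{Var}P\phi\le3g^2\operatorname{Var}\phi$. For $\phi=\mathbb E[f\mid y]$ we have $\operatorname{Var}\phi=\operatorname{Cov}(f,P\phi)$, and Cauchy–Schwarz gives (16). ∎

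*Moments.* In this step the whole gain trajectory $\mathbf a$ is fixed. For a function $f$ of $\xi(t)$, put $f_n=\mathbb E[f\mid\xi(t-n)]$ and $V_n=\mathbb E\operatorname{Var}(f_n\mid\xi(t-n-1))$. Each state has independent spins given the preceding one. So (6) and (15) give $V_0\le\frac14\mathbb E\Gamma f$ and $V_{n+1}\le3g^2V_n$. Since the chain forgets its past, $\operatorname{Var}f_n=\sum_{n'\ge n}V_{n'}$. Therefore

$$\operatorname{Var}f_n\le\tfrac13(3g^2)^n\,\mathbb E\,\Gamma f,\qquad n\ge0.\tag{17}$$

Let $w=\xi(t-1)$ and $m=\mathbb E[x\mid w]$. A linear function $v\cdot\xi$ has zero mean and $\Gamma=4|v|^2$. So (17) with $n=1$ and $n=2$ yields

$$\mathbb E(v\cdot m)^2\le4g^2|v|^2,\qquad\mathbb E\big(\mathbb E[v\cdot y\mid w]\big)^2\le12g^4|v|^2.\tag{18}$$

Next, $\mathbb E\,xx^{\mathsf T}=\mathrm{Id}-\operatorname{diag}(\mathbb Em_j^2)+\mathbb E\,mm^{\mathsf T}$, where the last two matrices are positive semidefinite with norms at most $4g^2$. Also, the function $f=(v\cdot x)^2$ has $\Gamma f\le32|v|^2(v\cdot x)^2+32|v|^4$, and we apply (17) to it with $n=0$. These two observations give

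$$\|\mathbb E\,xx^{\mathsf T}-\mathrm{Id}\|\le4g^2,\qquad\mathbb E(v\cdot x)^4\le C|v|^4.\tag{19}$$

The same holds at every time. Put $h_{iS}=\sum_{j\in S}J_{ij}x_j$. Using (19), Hölder's inequality, $|\tanh\theta-\theta|\le|\theta|^3/3$ and $r_i\le g^2$, we obtain

$$\mathbb E\,h_{iS}^2=W(i,S)+O(g^2r_i),\qquad\mathbb E[y_ih_{iS}]=aW(i,S)+O(g^2r_i).\tag{20}$$

*Entropy deficits.* For a collection $\zeta$ of $n$ spins, write $\Delta(\zeta\mid U)=n\ln2-H(\zeta\mid U)$. This deficit obeys the chain rule and does not decrease when conditions are added. For one spin with $\mu=\mathbb E[\zeta\mid U]$, it equals $\mathbb E\sum_{n\ge1}\mu^{2n}/[2n(2n-1)]$. Hence for any function $\psi(U)$,

$$\mathbb E[\zeta\psi]-\tfrac12\mathbb E\psi^2\le\Delta(\zeta\mid U)\le\tfrac12\mathbb E\mu^2+\mathbb E\mu^4.\tag{21}$$

We claim that for all sets $S,S'$ with $i\notin S'$,

$$\Delta(y_i\mid x_S,y_{S'},a)=\frac\alpha2W(i,S)+O(g^2r_i),\tag{22}$$

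and that

$$\Delta(x_A\mid z_B,a)=\frac\alpha2W(B,A)+O(g^2\operatorname{vol}(A)).\tag{23}$$

We prove the upper bounds with the whole trajectory $\mathbf a$ added to the conditions. We prove the lower bounds with functions $\psi$ that involve only the current gain $a$. In both cases we calculate expectations at fixed $\mathbf a$ and then average, which turns $a^2$ into $\alpha$.

*Proof of (22).* The lower bound follows from (20) and (21) with $\psi=ah_{iS}$.

For the upper bound, enlarge the conditions to $U=(w,x_S,y_{-i})$, where $y_{-i}$ omits spin $i$. Then $\mu=\mathbb E[\tanh(ah_i)\mid U]$. Put $\nu=\mathbb E[h_i\mid U]$. By Jensen's and Hölder's inequalities and (19), $\mathbb E\mu^4\le Cr_i^2$ and

$$|\mathbb E\mu^2-a^2\mathbb E\nu^2|\le\|\mu-a\nu\|_{L^{4/3}}\|\mu+a\nu\|_{L^4}\le Cr_i^2.$$

Given $(w,x_S)$, the remaining spins of $x$ are independent, and $y_{-i}$ is generated from them as in the Lemma, with $G$ a submatrix of $aJ$. So (16) gives $\operatorname{Var}(\nu\mid w,x_S)\le3g^2r_i$. Further,

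$$\mathbb E[\nu\mid w,x_S]=\sum_{j\in S}J_{ij}(x_j-m_j)+\sum_jJ_{ij}m_j.$$

The two sums are orthogonal. The first has mean square at most $W(i,S)$, and the second at most $4g^2r_i$ by (18). Thus $\mathbb E\nu^2\le W(i,S)+7g^2r_i$, and (21) completes the proof of (22).

Taking $S=\emptyset$ in the upper bound just proved and applying the chain rule, we also get, for every bipartition,

$$\Delta(x_A\mid x_B,\mathbf a)=\Delta(y_A\mid y_B,\mathbf a)\le Cg^2\operatorname{vol}(A),\tag{24}$$

where the equality is due to stationarity.

*Proof of (23).* We have $\Delta(x_A\mid z_B,\mathbf a)=\Delta(x_A\mid x_B,\mathbf a)+I(x_A;y_B\mid x_B,\mathbf a)$. The last term is at most the mean relative entropy between the law of $y_B$ given $x$ and the product law with means $\tanh(ah_{iB})$, since the latter depends on $x$ only through $x_B$. As $(\ln\cosh)''\le1$, this mean relative entropy is at most $\frac{a^2}2\sum_{i\in B}\mathbb Eh_{iA}^2$. By (19) this is at most $\frac{a^2}2(1+4g^2)W(B,A)$. Together with (24), this proves the upper bound.

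For the lower bound we use $\Delta(x_A\mid z_B,a)\ge\sum_{j\in A}\Delta(x_j\mid y_B,a)$. Fix $j\in A$, let $v_i=J_{ij}$ for $i\in B$ and $v_i=0$ otherwise, and take $\psi=a\,v\cdot y$. By (19), $\mathbb E\psi^2\le a^2(1+4g^2)|v|^2$.

Put $F(x)=\mathbb E[v\cdot y\mid x]=\sum_iv_i\tanh(ah_i)$, and let $\partial_jF$ be half the difference of its values at $x_j=1$ and $x_j=-1$. Since the spins of $x$ are independent given $w$,

$$\mathbb E[x_jF]=\mathbb E\big[m_j\,\mathbb E[F\mid w]\big]+\mathbb E\big[(1-m_j^2)\,\partial_jF\big].$$

We have $|m_j|\le|(Jw)_j|$, so $\mathbb Em_j^2\le2r_j$. By (18), the first term is $O(g^2\sqrt{r_js_j})$. By the mean value theorem, $\partial_jF=a\sum_iv_i^2/\cosh^2\theta_i$ for some $|\theta_i|\le|h_i|+2g$. Moreover $(1-m_j^2)/\cosh^2\theta_i\ge1-m_j^2-\theta_i^2$, whose expectation is at least $1-Cg^2$. Consequently

$$\mathbb E[x_j\psi]\ge a^2|v|^2-Cg^2(r_j+s_j).$$

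Applying (21) and summing over $j\in A$ proves (23).

*Conclusion.* By the chain rule,

$$I(z_A;z_B\mid a)=\Delta(x_A\mid z_B,a)-\Delta(x_A\mid a)+\Delta(y_A\mid x,y_B,a)-\Delta(y_A\mid x_A,a).$$

The first term is given by (23), and the second is $O(g^2\operatorname{vol}(A))$ by (24). By (22) and the chain rule, the last two terms together equal $\frac\alpha2W(A,B)+O(g^2\operatorname{vol}(A))$. So

$$I(z_A;z_B\mid a)=\frac\alpha2\operatorname{cut}(AB)+O(g^2\operatorname{vol}(A)).$$

Removing the condition on $a$ adds $I(a;z_A)-I(a;z_A\mid z_B)$, which lies between $-H(a\mid z_B)$ and $H(a)$. Finally, $I(x_A;x_B)$ and $I(y_A;y_B)$ are at most the deficits in (24). Substitution into (2) gives (8). ∎

### Proof of Theorem 4

Constants may now depend on $p$ and the distribution of $a$. Let $k=|A|\le N/2$.

*Typical topology.* An $N\times N$ matrix with independent identically distributed entries of zero mean, variance $\sigma^2$ and finite fourth moment has norm $(2\sigma+o(1))\sqrt N$ almost surely [17]. Here $\sigma^2=p(1-p)\le1/4$, and deleting the diagonal changes $\|J\|$ by at most $\gamma/\sqrt N$. So with probability tending to one, $\|J\|\le g:=2\gamma$. We require $\gamma_0\le1/12$.

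The variables $(M_{ij}-p)^2$ are independent, lie in $[0,1]$ and have mean $p(1-p)$. By Hoeffding's inequality [15], an average of $n$ of them deviates from this mean by more than $N^{-1/4}$ with probability at most $2e^{-2n/\sqrt N}$. A cut involves $n=2k(N-k)\ge kN$ of them, and there are at most $N^k$ sets $A$ of size $k$. The sum $W(B,B)$ involves $n\ge N^2/5$ of them, and there are at most $2^N$ sets $B$. By the union bound, with probability tending to one and uniformly over bipartitions,

$$\frac\alpha2\operatorname{cut}(AB)=(\kappa+o(1))\,k\Big(1-\frac kN\Big),\qquad W(B,B)\ge c\gamma^2N.\tag{25}$$

Also, every set $S$ has $\operatorname{vol}(S)\le2\gamma^2|S|$. We fix a topology with these properties.

*The larger part reveals the gain.* Consider $Q=\sum_{i\in B}y_ih_{iB}$, which is a function of $z_B$, and fix $\mathbf a$. By (20), $\mathbb EQ=aW(B,B)+O(g^4N)$.

To bound the variance, let $\eta(x)=(h_{iB})_{i\in B}$ and $\bar y(x)=(\tanh ah_i)_{i\in B}$. Then $\operatorname{Var}(Q\mid x)\le|\eta|^2\le g^2N$ and $\mathbb E[Q\mid x]=\eta\cdot\bar y$. Writing $\delta_j$ for the change caused by reversing $x_j$, we have

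$$\delta_j(\eta\cdot\bar y)=\eta\cdot\delta_j\bar y+\delta_j\eta\cdot\bar y+\delta_j\eta\cdot\delta_j\bar y.$$

We sum the squares of each term over $j$. The first gives at most $12g^4N$, by (15) applied to $\phi=\eta\cdot y_B$ with $\eta$ frozen. The second gives at most $4g^2N$, since $\|J\|\le g$. The third gives at most $16g^4N$, since $|\delta_j\eta|$ and $|\delta_j\bar y|$ are at most $2g$. Now (17) yields $\operatorname{Var}Q\le Cg^2N$.

Thus, for every trajectory, $Q/W(B,B)$ estimates $a$ with bias at most $C\gamma^2$ and variance at most $C/(\gamma^2N)$. Choose $\gamma_0$ so that the bias is below a quarter of the smallest gap between gain levels. By Chebyshev's inequality, rounding to the nearest level recovers $a$ with error probability $O(1/(\gamma^2N))$. Fano's inequality then gives $H(a\mid z_B)=o(1)$ uniformly in $B$. For constant gain this is trivial.

*Location of the MIB.* For large $N$, all the $o(1)$ terms above are smaller than $\gamma^4$ in absolute value. So (8) and (25) give, for every bipartition,

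$$-C\gamma^4\le\frac{I_{\rm eff}(AB)}k-\kappa\Big(1-\frac kN\Big)\le C\gamma^4+\frac{H(a)}k.\tag{26}$$

In particular, $I_{\rm eff}\ge\kappa k/3$ if $\gamma_0$ is small enough. By (24) applied to both parts, the denominator of (1) lies between $k(\ln2-C\gamma^4)$ and $k\ln2$. Comparing the MIB with a bipartition into parts of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, we find that the MIB satisfies

$$\kappa(1-k/N)\le\kappa/2+C\gamma^4.$$

This gives $k/N\ge\frac12-C\gamma^2$, and substitution into (26) gives (9). ∎

### Qualitative picture

Both growth laws can be read from (2): *II* is large when the two halves of a system are strongly dependent over two instants and almost independent at each instant. In a symmetric ensemble the halves can be linked only through three counts. In the chain of Theorem 2, each of these counts has a prescribed total, which contributes $\frac12\ln N$. Each half can also estimate $u$ from the rate at which its neurons switch, which contributes a fourth $\frac12\ln N$. A single snapshot shows almost none of this, because $u$ moves the number of active neurons only within its natural fluctuation range $\sqrt N$. In the random network, by contrast, each of the $N^2/2$ couplings across a bisection makes its own contribution of order $1/N$.

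## IV. Discussion

We have determined how far the all-to-all results of [8] can be improved while the neurons remain interchangeable. Replacing spiking-bursting activity by arbitrary dynamics raises the attainable *II* from at most one bit to $2\log_2N+O(1)$ bits, and no further. For example, a symmetric ensemble of a million neurons has less than 41 bits. The chain that attains the bound is a mathematical construction, and we do not claim that Hodgkin–Huxley neurons can realize it. For $K>1$ we do not claim that the coefficient in (7) is optimal.

Random topology escapes this bound already at weak coupling. At the density $p=1/3$ used in [8], Theorem 4 gives $\mathit{II}=(1+O(\gamma^2))\,\alpha\gamma^2N/18$ nats. To leading order the astrocytes enter only through the mean square gain $\alpha$. If they raise the gain from a baseline $a_0$ to 1 for a fraction $p_b$ of the time, then $\alpha=a_0^2+p_b(1-a_0^2)$, regardless of their time correlations. In this model, therefore, topology determines the growth with size and astrocytes determine the prefactor.

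Theorem 3 applies to other topologies as well. At constant positive gain it gives positive *II* at every size on bounded-degree expander graphs with sufficiently weak synapses of equal magnitude and arbitrary signs, because there $\operatorname{cut}(AB)\ge c\operatorname{vol}(A)$ for the smaller part $A$.

The results also bear on estimating *II* from limited data, a problem raised in [8]. Any fitted distribution that treats the neurons as interchangeable obeys Theorem 1. So does the distribution obtained by averaging the network (4) over all topologies. Either procedure reports $O(\log N)$ where the true value for a typical topology is of order $N$.

Our conclusions concern large ensembles, and the bound (7) is uninformative at $N=6$. Theorem 4 is proved for binary neurons with weak coupling, uniform inhibition and a common gain. Whether linear growth persists at strong coupling, or in the full biophysical model of [8] with its astrocytic lattice, remains open.

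## References

[1] G. Tononi, An information integration theory of consciousness, BMC Neurosci. **5**, 42 (2004).

[2] A. B. Barrett and A. K. Seth, Practical measures of integrated information for time-series data, PLoS Comput. Biol. **7**, e1001052 (2011).

[3] M. Tegmark, Consciousness as a state of matter, arXiv:1401.1219; Improved measures of integrated information, arXiv:1601.02626.

[4] A. Mayeux, Existence of an infinite family of substrates satisfying all the postulates of integrated information theory, exclusion included, with arbitrarily large integrated information, arXiv:2610.02219.

[5] A. Zaeemzadeh and G. Tononi, Upper bounds for integrated information, arXiv:2305.09826.

[6] M. Aguilera and E. Di Paolo, Integrated information in the thermodynamic limit, arXiv:1806.07879.

[7] O. Citton and N. Caticha, Integrated information, a complexity measure for optimal partitions, arXiv:2304.14316.

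[8] O. Kanakov, S. Gordleeva, A. Ermolaeva, S. Jalan, and A. Zaikin, Astrocyte-induced positive integrated information in neuroglial ensembles, arXiv:1808.02788.

[9] O. Kanakov, S. Gordleeva, and A. Zaikin, Integrated information in the spiking-bursting stochastic model, arXiv:1909.02931.

[10] J. Buzzi and L. Zambotti, A probabilistic study of neural complexity, arXiv:0908.1006.

[11] O. Cohen, V. Rittenberg, and T. Sadhu, Shared information in classical mean-field models, arXiv:1409.5520.

[12] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).

[13] L. Barnett, C. L. Buckley, and S. Bullock, Neural complexity and structural connectivity, Phys. Rev. E **79**, 051914 (2009).

[14] D. Toker and F. T. Sommer, Information integration in large brain networks, arXiv:1708.02967.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

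[16] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[17] Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, Probab. Theory Relat. Fields **78**, 509 (1988).
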